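# A one-step regret proof for Follow the approximate perturbed leader

Claude

*Autonomous unpublished manuscript*

## Abstract

Jegelka and Bilmes showed that Follow-the-perturbed-leader, run on tractable $\alpha$-approximations of non-decreasing submodular costs, has expected average $\alpha$-regret at most $3\alpha mM/\sqrt T$. Here $m$ is the number of elements, and the $T$ cost functions take values in $[0,M]$ and are fixed in advance. We prove this theorem by one change of variables and a telescoping sum, without ever comparing two consecutive decisions. Under the same assumptions, a different learning rate gives the bound $2mM/\sqrt T$, which does not depend on $\alpha$.

## 1 Introduction

Many problems that are easy for linear costs, such as finding a cheapest cut, path or spanning tree, become hard for submodular costs. In their online version, we have a ground set $E$ of $m$ elements and a nonempty family $\mathcal C\subseteq 2^E$ of feasible sets. In each round $t=1,\dots,T$, the player commits to some $S_t\in\mathcal C$, then sees a cost function $f_t$ and pays $f_t(S_t)$. When the offline problem can only be approximated within a factor $\alpha\ge1$, the usual measure of performance is the $\alpha$-regret

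$$R_\alpha(T)=\frac1T\Big(\sum_{t=1}^T f_t(S_t)-\alpha\min_{S\in\mathcal C}\sum_{t=1}^T f_t(S)\Big).\tag{1}$$

Kakade, Kalai and Ligett [7] asked how Follow-the-perturbed-leader (FPL) [8] can be used with approximation algorithms. Jegelka and Bilmes [5, Theorem 2] (see also [6]) gave an answer for algorithms that exactly minimize an approximation of the cost. That theorem is the subject of this note. Their other theorem, on subgradient descent, follows directly from Zinkevich's analysis [12] and a rounding guarantee, and we do not revisit it.

**Existing approaches.** The proof outlined in [5] has three parts.

1. The be-the-leader lemma of Kalai and Vempala [8] bounds the cost of a fictitious player who uses $S_{t+1}$ in round $t$.
2. A stability lemma bounds $P(S_t\ne S_{t+1})$.
3. The resulting bound is transferred from the approximate costs to the true ones.

The stability lemma, whose proof is omitted in [5], follows Hazan and Kale [4]. For each element, one conditions on the perturbations of all other elements and compares the best solutions with and without that element. Its membership can change only if its own perturbation falls in a short interval, and one sums over the elements. This is the shortest earlier route to the theorem that we know. Dudík et al. [3] extend it to general bounded costs. Wang et al. [11] and Block and Shetty [2] prove stronger stability lemmas for Laplace and Gaussian perturbations, respectively. These analyses also compare the player with the fictitious one.

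**Strategy.** We charge the true cost of a round directly to the growth of the optimal perturbed value, measured at a slightly shifted perturbation. The shift favors the set that was played. A single inequality shows both that the charge is covered and that no perturbation is charged twice in a round. The fictitious player, the stability lemma and the conditioning are then unnecessary.

The tools themselves are known. Ta-Shma [10] proves the isolation lemma by shifting weights in favor of a minimizer and observing that this map is injective. Two-sided shifts like the one below are used by Neel, Roth and Wu [9] to prove privacy, and by Wang et al. [11] to prove stability. Telescoping the optimal perturbed value underlies the be-the-leader lemma and the potential-based analysis of Abernethy et al. [1]. Comparing overlapping cubes goes back to [8]. Our contribution is the direct charge, inequalities (4) and (5), which replaces all three parts above.

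### 1.1 Preliminaries

For $r\in\mathbb R^E$ and $A\subseteq E$, write $r(A)=\sum_{e\in A}r_e$. The indicator vector of $A$ is $\chi_A$, and $A\triangle S$ is the symmetric difference.

We assume that $0\le f_t(A)\le M$ for all $t$ and $A$, where $M>0$. The nonnegative, non-decreasing submodular costs of [5] satisfy this with $M=\max_t f_t(E)$, unless they all vanish, in which case the regret is zero. We use no other consequence of monotonicity or submodularity.

The costs and their approximations are fixed before the algorithm draws its perturbation. This is the standard convention for FPL with a single perturbation, and it is implicit in [5]. An adversary who knew the perturbation could predict every move.

## 2 Follow the approximate perturbed leader

The algorithm replaces each observed $f_t$ by an approximation $\hat f_t$. Jegelka and Bilmes impose two conditions.

- **(C1)** For all $t$ and all $A\subseteq E$, we have $f_t(A)\le\hat f_t(A)\le\alpha f_t(A)$.
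- **(C2)** The minimization in Algorithm 1 can be carried out exactly in polynomial time.

> **Algorithm 1** (Algorithm 2 in [5]). Input: $\eta>0$.
>
> Draw $r$ uniformly from the cube $Q=[0,M/\eta]^E$.
>
> For $t=1,\dots,T$: play $S_t\in\arg\min_{S\in\mathcal C}\ \sum_{\tau<t}\hat f_\tau(S)+\alpha r(S)$, then observe $f_t$ and form $\hat f_t$.

Condition (C2) concerns only the running time. For $0\le t\le T$ and all $r\in\mathbb R^E$, define the perturbed cost and its optimal value by

$$c_t(A,r)=\sum_{\tau\le t}\hat f_\tau(A)+\alpha r(A),\qquad \Phi_t(r)=\min_{A\in\mathcal C}c_t(A,r).\tag{2}$$

Thus $S_t=S_t(r)$ minimizes $c_{t-1}(\cdot,r)$. Ties occur only on finitely many hyperplanes and do not affect expectations, so we break them by a fixed order on $\mathcal C$. Each region $\{r:S_t(r)=S\}$ is then described by finitely many linear inequalities.

**Theorem 1.** *Let the costs $f_t:2^E\to[0,M]$ and approximations $\hat f_t$ satisfying (C1) be fixed in advance. For every $\eta>0$, Algorithm 1 satisfies*

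$$\mathbb E[R_\alpha(T)]\le\frac{\alpha mM}{2\eta T}+\frac{2\eta mM}{\alpha}.$$

For $\eta=T^{-1/2}$, the right-hand side is

$$\Big(\frac\alpha2+\frac2\alpha\Big)\frac{mM}{\sqrt T}\le\frac{3\alpha mM}{\sqrt T}.$$

This is Theorem 2 of [5], with the same algorithm and learning rate. For $\eta=\alpha/(2\sqrt T)$, the right-hand side is $2mM/\sqrt T$, so $\alpha$ remains only in the benchmark in (1).

*Proof.* Put $\delta=M/\alpha$ and fix a round $t$. Given $r$, let $S=S_t(r)$, and shift $r$ in favor of $S$:

$$r'=r-\delta\chi_S+\delta\chi_{E\setminus S}.$$

Since $S$ minimizes $c_{t-1}(\cdot,r)$, every other $A\in\mathcal C$ satisfies

$$c_{t-1}(A,r')-c_{t-1}(S,r')=c_{t-1}(A,r)-c_{t-1}(S,r)+M\,|A\triangle S|\ \ge\ M.\tag{3}$$

Hence $S$ is the unique minimizer of $c_{t-1}(\cdot,r')$. So $r'$ determines $S$, and therefore $r$. The map $r\mapsto r'$ is thus injective. It is a translation on each of finitely many regions, so it preserves volume.

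Now add $\hat f_t\ge0$ to $c_{t-1}(\cdot,r')$. The value of $S$ becomes $\Phi_{t-1}(r')+\hat f_t(S)$, and by (3) every other value is at least $\Phi_{t-1}(r')+M$. Therefore

$$\Phi_t(r')-\Phi_{t-1}(r')\ \ge\ \min\{\hat f_t(S),M\}\ \ge\ f_t(S).\tag{4}$$

The shift maps the inner cube $B=[\delta,M/\eta-\delta]^E$, which may be empty, into $Q$. Since $\Phi_t\ge\Phi_{t-1}$ everywhere, integrating (4) gives

$$\int_B f_t(S_t(r))\,dr\ \le\ \int_Q\big(\Phi_t(r)-\Phi_{t-1}(r)\big)\,dr.\tag{5}$$

Sum over $t$ and divide by the volume of $Q$. The right-hand side telescopes to $\mathbb E[\Phi_T-\Phi_0]$. As $\Phi_0\ge0$ on $Q$, this is at most $\mathbb E[c_T(S^*,r)]$ for any fixed $S^*\in\mathcal C$. The remaining event $r\notin B$ has probability at most $2m\delta\eta/M=2m\eta/\alpha$, and the total cost never exceeds $MT$. Using $\mathbb E[r_e]=M/(2\eta)$, we obtain

$$\mathbb E\Big[\sum_{t=1}^T f_t(S_t)\Big]\le\sum_{t=1}^T\hat f_t(S^*)+\frac{\alpha M|S^*|}{2\eta}+\frac{2\eta mMT}{\alpha}.\tag{6}$$

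Take $S^*$ optimal in hindsight, use $\hat f_t(S^*)\le\alpha f_t(S^*)$ and $|S^*|\le m$, and divide by $T$. ∎

The proof does not need $S$ to keep its lead after round $t$, even at $r'$. Its guaranteed margin is $M$, whereas $\hat f_t(S)$ can be as large as $\alpha M$. Inequality (4) holds whether or not $S$ is overtaken, which is why a shift of only $M/\alpha$ suffices.

## 3 Weaker conditions and small costs

The derivation of (6) uses only the lower bound $f_t\le\hat f_t$. The upper bound in (C1) can therefore be weakened to the single inequality $\sum_t\hat f_t(S^*)\le\alpha\sum_t f_t(S^*)$ at one optimal set $S^*$. If the approximations are random and independent of $r$, averaging (6) shows that this inequality is needed only in expectation.

The same shift also gives a bound that does not depend on the horizon. For this we enlarge the cube instead of shrinking it. Let $F^*=\min_{S\in\mathcal C}\sum_t f_t(S)$.

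**Theorem 2.** *Under the assumptions of Theorem 1, let $0<\gamma\le1$ and $\eta=\alpha\gamma/(2m)$. Then Algorithm 1 satisfies*

$$\mathbb E\Big[\sum_{t=1}^T f_t(S_t)\Big]\le e^{\gamma}\Big(\alpha F^*+\frac{3m^2M}{\gamma}\Big).$$

Small-loss bounds of this kind are known for Laplace and Gaussian perturbations [2, 11], in [11] with a self-tuning learning rate. Theorem 2 shows that the uniform perturbation of Algorithm 1 admits one too, for a learning rate fixed in advance.

*Proof.* The shift maps $Q$ into $Q^+=[-\delta,M/\eta+\delta]^E$, so (5) holds with $(Q,Q^+)$ in place of $(B,Q)$. Summing over $t$ gives

$$\mathbb E\Big[\sum_{t=1}^T f_t(S_t)\Big]\le\frac{\operatorname{vol}Q^+}{\operatorname{vol}Q}\ \max_{r\in Q^+}\big(\Phi_T(r)-\Phi_0(r)\big).$$

The ratio of volumes is $(1+\gamma/m)^m\le e^\gamma$. For $S^*$ optimal in hindsight, (C1) gives

$$\Phi_T(r)-\Phi_0(r)\le\alpha F^*+\alpha\max_{A\in\mathcal C}\big(r(S^*)-r(A)\big)\le\alpha F^*+\alpha\|r\|_1 .$$

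On $Q^+$, we have $\alpha\|r\|_1\le m(2mM/\gamma+M)\le3m^2M/\gamma$. ∎

## 4 Conclusion

For bounded costs fixed in advance, the regret bound for Follow the approximate perturbed leader follows from one volume-preserving shift of the perturbation. The shift lets the growth of the optimal perturbed value pay for the cost actually incurred, so no stability estimate is required. With other learning rates, the same argument removes $\alpha$ from the additive term and gives a small-loss bound. Submodularity matters only for constructing approximations that satisfy (C1) and (C2).
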